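# Noisy Optimization with Bernoulli Fitness Values: the Best Metric Lower Bound on the Euclidean Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rolet and Teytaud bound from below the cost of optimizing a Bernoulli fitness function, using only the sup-distance between the functions of the family. We find the best bound of this kind when that distance is the Euclidean one on a ball of diameter 1 in $\mathbb R^D$. For precision $\epsilon\le1/400$ and risk $4^{-D}\le\delta\le1/4$, every such family requires
$$\Omega\Big(\frac D\epsilon\big(\ln D+\sqrt{\ln(1/\delta)}\big)\Big)$$
requests. On a specially built family, a randomized algorithm attains this order. The factor $\ln D$ comes from the geometry: at risk $1/4$, it is absent for the cube with the sup norm.

## 1 Introduction

Suppose that evaluating a point $x$ returns one bit, such as the outcome of a game, with mean $f(x,t)$. The family $f$ is known and the location $t$ of the optimum is not. The variance vanishes with $f$, so evaluations with a small mean can be very informative. Lower bounds proved for additive noise therefore do not apply.

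[13] gives a lower bound for this setting which depends only on the distance
$$d_f(t,t')=\sup_x|f(x,t)-f(x,t')|.$$
If there are $D$ equidistant parameters at every small scale, then precision $\epsilon$ with risk below $1/(2D)$ costs $\Omega(\log D/\epsilon)$ requests. In fixed dimension, [13] matches this on the sphere function up to a factor $\log(1/\epsilon)$. The dependence on the dimension is left unoptimized. We ask how large a lower bound the distance $d_f$ alone can give.

Later work adds assumptions on the fitness, the noise or the algorithm. [3] studies large noise, and [4] obtains nearly tight rates in the absence of long-distance information. [9] and [14] prove dimension-dependent bounds for particular convex families with noise that does not vanish. The literature on noisy twenty questions [16] uses indicators of sets as requests, whereas here every request is Lipschitz in $t$.

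A standard argument does improve on [13]. On a ball of radius $O(\epsilon)$ a request varies by $O(\epsilon)$, so it carries $O(\epsilon)$ nats, as in the Poisson channel [10]. Fano's inequality then gives $\Omega(D/\epsilon)$. We know of no earlier bound for all Lipschitz families that is superlinear in $D$. Our contributions, for domains of diameter at most 1, are the following:

- On the Euclidean ball of diameter 1, we prove the lower bound of the abstract for every family, when $\epsilon\le1/400$ and $4^{-D}\le\delta\le1/4$.
- We build a family that matches it within a universal constant over this whole range. For risks of order $1/D$, the bound of [13] can thus be improved on the ball by a factor of order $D$, and no more.
- We show that, at fixed risk, no compact space of doubling dimension $O(D)$ has a metric lower bound of larger order.

Throughout, $|\cdot|$ is the Euclidean norm, $B_D=\{t\in\mathbb R^D:|t|\le1/2\}$, and $Y^n=(Y_1,\dots,Y_n)$. Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ are in nats. For $U\ge0$ we write $\mathrm{Ent}(U)=\mathbb E[U\ln U]-\mathbb EU\ln\mathbb EU$. The constants $c$, $C$ and those in $O(\cdot)$ are universal.

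Section 2 proves the lower bound. Section 3 gives the algorithm and the extremal family. Section 4 lists what remains open.

## 2 Lower bounds

Let $(X,d)$ be a metric space. A *family* is a function $f:Q\times X\to[0,1]$, where the search space $Q$ is any set; [13] takes $Q=X$. If $d_f\le d$, then evaluating $x$ amounts to submitting the 1-Lipschitz function $f(x,\cdot)$. Algorithm 1 allows all such functions, so a lower bound for it holds for every family with $d_f\le d$. Our answer bit is the complement of the one in [13].

> **Algorithm 1. Optimization with Lipschitz requests.**
>
> The point $t\in X$ is unknown. For $n=1,\dots,N$:
> 1. Using $Y^{n-1}$ and its random seed, the optimizer chooses a 1-Lipschitz function $\phi_n:X\to[0,1]$.
> 2. It receives $Y_n=\mathbf 1\{\theta_n<\phi_n(t)\}$, where $\theta_n$ is a fresh, unobserved uniform variable on $[0,1]$.
>
> The optimizer then outputs $\hat t$.

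**Theorem 1.** *Let $D\ge1$, $0<\epsilon\le1/400$ and $4^{-D}\le\delta\le1/4$. Suppose that an optimizer in Algorithm 1, on the Euclidean ball $B_D$, satisfies $P(|\hat t-t|\le\epsilon)\ge1-\delta$ for every $t\in B_D$. Then*
$$N\ge c\,\frac D\epsilon\Big(\ln D+\sqrt{\ln(1/\delta)}\Big).\tag{1}$$

**Remarks.**

- Requests may be adaptive and randomized. No convexity, locality or lower bound on the variance is assumed.
- $N$ is a fixed budget, as in [13].

**Examples.** The theorem covers $f(x,t)=F(x-t)$ for every 1-Lipschitz $F:\mathbb R^D\to[0,1]$. This includes the functions $\min(1,|x-t|)$ and $\min(1,\frac13+|x-t|)$ of [13]. A particular family may be much harder than (1).

We use four standard facts. The first is [7, Theorem 2]; for the others see [2, Chapters 4 and 5]. Here $G$ is a standard Gaussian vector.

- **(F1)** If $\xi$ is square integrable and independent of $G$, then
$$\tfrac{\mathrm d}{\mathrm ds}I(\xi;\sqrt s\,\xi+G)=\tfrac12\,\mathbb E\big|\xi-\mathbb E[\xi\mid\sqrt s\,\xi+G]\big|^2.$$
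- **(F2)** If $\phi$ is $\sigma$-Lipschitz, $\gamma=\mathcal N(m,\mathrm{Id}/\lambda)$ and $\bar\phi=\int\phi\,\mathrm d\gamma$, then $\int e^{z(\phi-\bar\phi)}\mathrm d\gamma\le e^{z^2\sigma^2/(2\lambda)}$ for all real $z$. Averaging over a Gaussian $z$ gives $\int e^{\lambda(\phi-\bar\phi)^2/(4\sigma^2)}\mathrm d\gamma\le\sqrt2$.
- **(F3)** $\int T\,\mathrm d\nu'\le\mathrm{KL}(\nu'\|\nu)+\ln\int e^T\mathrm d\nu$ for probability measures $\nu,\nu'$ and bounded $T$.
- **(F4)** $\mathrm{Ent}(\rho(G)^2)\le2\,\mathbb E|\nabla\rho(G)|^2$ for Lipschitz $\rho$.

The main step is a bound on the growth of information that does not depend on the dimension.

**Proposition 1.** *Let $\xi$ be standard Gaussian in $\mathbb R^D$, and let $\sigma>0$. Given $(\xi,Y^{n-1})$, let $Y_n$ be Bernoulli with mean $U_n=\phi_n(\xi)$, where $\phi_n:\mathbb R^D\to[0,1]$ is $\sigma$-Lipschitz and determined by $Y^{n-1}$. For every integer $K\ge1$ with $K^2\le N$,*
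$$\sqrt{I(\xi;Y^N)}\le10Ke^{K/2}+500\,\sigma N/K.\tag{2}$$

The idea is to measure the information at many resolutions at once. Fast progress at one resolution needs a posterior that is far from Gaussian there. It also needs requests whose values have the right order of magnitude for that resolution. All resolutions share these two resources, and each resource accounts for a factor $\sqrt K$ in (2).

**Proof of Proposition 1.**

**1. Information at a given resolution.** For $\lambda\ge1$, let $Z=\sqrt{\lambda-1}\,\xi+G$, with $G$ independent of $(\xi,Y^N)$. This side observation is the one underlying stochastic localization [5]; [6] uses a related process to compare a measure with mixtures of Gaussians.

Let $\nu_n$ be the law of $\xi$ given $(Z,Y^n)$, and let $m_n$ be its mean. In particular $\nu_0=\mathcal N(m_0,\mathrm{Id}/\lambda)$. Put $\gamma_n=\mathcal N(m_n,\mathrm{Id}/\lambda)$ and
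$$I_n(\lambda)=I(\xi;Y^n\mid Z)=\mathbb E\,\mathrm{KL}(\nu_n\|\nu_0),\qquad J_n(\lambda)=\mathbb E\,\mathrm{KL}(\nu_n\|\gamma_n).$$
Comparing the two Gaussian densities gives $I_n=J_n+\frac\lambda2\mathbb E|m_n-m_0|^2$. Hence $0\le J_n\le I_n\le n\ln2$.

The chain rule gives $I_n=I(\xi;Y^n)+I(\xi;Z\mid Y^n)-I(\xi;Z)$. Apply (F1) to the prior and to each of the finitely many laws of $\xi$ given $Y^n$:
$$I_n'=\tfrac12\mathbb E|\xi-m_n|^2-\tfrac12\mathbb E|\xi-m_0|^2=-\tfrac12\mathbb E|m_n-m_0|^2.$$
Therefore
$$(\lambda I_n)'=J_n.\tag{3}$$

**2. One request.** Put $\psi(y)=\sqrt y\,\mathbf 1\{y\le5\}$. The following elementary inequality is proved in Appendix A.

**Lemma 1.** *Let $U\ge0$ be a bounded random variable, let $z,S\ge0$ and $\tau>0$ be constants, and let $R=(|U-z|-S)_+$. Then*
$$\mathrm{Ent}(U)\le\frac{4S^2}\tau+3\sqrt{\mathbb ER^2}+\tau\,\mathbb E\psi(U/\tau).$$

**3. One block of requests.** Fix $\lambda\ge1$ and $0\le p<q\le N$. Write $L=q-p$ and $\Delta=I_q(\lambda)-I_p(\lambda)$. We claim that, for every $\tau>0$,
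$$\begin{aligned}\Delta\le{}&2\sqrt{1+J_p}+\frac{128L\sigma^2(1+J_p)}{\lambda\tau}+12L\sigma\sqrt{\frac{1+\Delta}\lambda}\\&+\tau\sum_{n=p+1}^q\mathbb E\Big[\psi\Big(\frac{U_n}\tau\Big)+\psi\Big(\frac{1-U_n}\tau\Big)\Big].\end{aligned}\tag{4}$$

*Proof of (4).* Define
$$\ell=\ln\frac{\mathrm d\nu_p}{\mathrm d\gamma_p}(\xi),\qquad M=1+\big\lfloor\sqrt{\ell_+}\big\rfloor,\qquad S=\frac{2\sigma M}{\sqrt\lambda}.$$
These are functions of $(\xi,Z,Y^p)$. We have $\mathbb E\ell=J_p$ and $\mathbb E\ell_-\le\mathbb Ee^{-\ell}\le1$. Since $M^2\le2+2\ell_+$, it follows that $\mathbb EM^2\le4(1+J_p)$. Comparing the law of $M$ with $(2^{-k})_{k\ge1}$ gives $H(M)\le\mathbb EM$. Thus
$$H(M)\le2\sqrt{1+J_p},\qquad\mathbb ES^2\le16\sigma^2(1+J_p)/\lambda.\tag{5}$$

For $p<n\le q$, let $z_n=\int\phi_n\,\mathrm d\gamma_p$ and $R_n=(|U_n-z_n|-S)_+$. Since $(x-S)_+^2\le(x^2-S^2)_+$ for $x\ge0$, and since $M^2\ge\ell$,
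$$\frac{\lambda R_n^2}{4\sigma^2}\le\Big(\frac{\lambda(U_n-z_n)^2}{4\sigma^2}-\ell\Big)_+.$$
Fix $(Z,Y^{n-1})$ and regard $R_n$ as a function of $\xi$. By (F2),
$$\int e^{\lambda R_n^2/(4\sigma^2)}\mathrm d\nu_p\le1+\int e^{\lambda(\phi_n-z_n)^2/(4\sigma^2)}\mathrm d\gamma_p\le1+\sqrt2<e.$$
Moreover $\mathbb E\,\mathrm{KL}(\nu_{n-1}\|\nu_p)=I_{n-1}-I_p\le\Delta$. So (F3) yields
$$\mathbb ER_n^2\le4\sigma^2(1+\Delta)/\lambda.\tag{6}$$

Now reveal $M$, and let $\mathcal G_n$ be the $\sigma$-field generated by $(Z,Y^{n-1},M)$. By the chain rule,
$$\Delta\le H(M)+\sum_{n=p+1}^qI(\xi;Y_n\mid\mathcal G_n).$$
Given $\xi$ and $\mathcal G_n$, the bit $Y_n$ is still Bernoulli with mean $U_n$. Hence
$$I(\xi;Y_n\mid\mathcal G_n)=\mathbb E\big[\mathrm{Ent}(U_n\mid\mathcal G_n)+\mathrm{Ent}(1-U_n\mid\mathcal G_n)\big].$$
Both $z_n$ and $S$ are $\mathcal G_n$-measurable. Apply Lemma 1 conditionally to $U_n$ with centre $z_n$, and to $1-U_n$ with centre $1-z_n$. Jensen's inequality, (5) and (6) then give (4). □

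**4. A potential over all resolutions.** For $x\in[0,K]$, set $\lambda=e^x$ and $\omega=1-x/K$. Integrals below are over this interval. Define
$$W_n(x)=\lambda(1+I_n(\lambda)),\qquad\Psi_n=\int\omega W_n\,\mathrm dx,\qquad A=\sqrt{2\Psi_N/K}.$$
The sequence $\Psi_n$ is nondecreasing, and $0<\Psi_0\le e^K/K$. By (3), $W_n'(x)=\lambda(1+J_n)$. Integration by parts gives
$$0\le\int\omega^2\lambda(1+J_n)\,\mathrm dx=\frac2K\Psi_n-W_n(0)\le A^2.\tag{7}$$
Taking $n=N$ shows that $A^2\ge W_N(0)=1+I(\xi;Y^N)$. It remains to bound $A$.

For $x<K$, use (4) with $\tau=2\sigma A/(\omega\lambda)$. Multiply by $\omega\lambda$ and integrate. The left side becomes $\Psi_q-\Psi_p$. We bound the four terms on the right in turn.

- By Cauchy–Schwarz, (7) and $\int\lambda\,\mathrm dx\le e^K$, the first is at most $2e^{K/2}A$.
- By (7), the second is at most $64L\sigma A$.
- By Cauchy–Schwarz, the third is at most
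$$12L\sigma\sqrt{K/2}\,\sqrt{\Psi_0+\Psi_q-\Psi_p}\le\tfrac12(\Psi_0+\Psi_q-\Psi_p)+36KL^2\sigma^2.$$
- For the fourth, we check that $\int\psi(w\,\omega e^x)\,\mathrm dx\le14$ for every constant $w\ge0$. The part $x>K-2$ contributes at most $2\sqrt5$. For $x\le K-2$ and $w>0$, the function $y=w\,\omega e^x$ has logarithmic derivative at least $1/2$, so this part contributes at most $2\int_0^5y^{-1/2}\mathrm dy=4\sqrt5$. Since $U_n$ does not depend on $\lambda$, the fourth term is at most $2\sigma A\cdot28L=56L\sigma A$.

Together these give
$$\Psi_q-\Psi_p\le\Psi_0+4e^{K/2}A+240L\sigma A+72KL^2\sigma^2.\tag{8}$$

**5. Summation.** Cut the $N$ requests into $K^2$ consecutive blocks of length at most $2N/K^2$. Sum (8) over the blocks and multiply by $2/K$:
$$A^2\le4e^K+\big(8Ke^{K/2}+480\,\sigma N/K\big)A+288(\sigma N/K)^2.$$
An inequality $A^2\le vA+w$ with $v,w\ge0$ implies $A\le v+\sqrt w$. This proves (2). □

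**Proof of Theorem 1.**

**1. A successful optimizer learns $D$ nats.** Let $\sigma=100\epsilon/\sqrt D$, let $\xi$ be standard Gaussian, and let $t$ be the projection of $\sigma\xi$ onto $B_D$. Every request is then a $\sigma$-Lipschitz function of $\xi$. By Markov's inequality, $P(t\ne\sigma\xi)\le4D\sigma^2\le1/4$.

If the risk is at most $1/4$ for every $t$, the event $|\hat t-\sigma\xi|\le\epsilon$ has probability at least $1/2$. Fix a random seed for which this remains true.

If $\hat t$ were independent of $\xi$, this event would have probability at most $(e/10^4)^{D/2}\le e^{-4D}$. Indeed, the Gaussian density is at most $(2\pi)^{-D/2}$, and a ball of radius $r$ has volume at most $(2\pi er^2/D)^{D/2}$. Data processing gives
$$I(\xi;Y^N)\ge\tfrac12\cdot4D-\ln2\ge D.\tag{9}$$
In particular $N\ln2\ge D$. The proof of (9) uses only the bound on the risk, and not the law of the answers.

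**2. The dimension term.** Take $K=\lfloor\frac12\ln D\rfloor$. For $D$ above a universal constant, we have $1\le K^2\le N$ and $10Ke^{K/2}\le\sqrt D/2$. Then (2) and (9) give $N\ge KD/(10^5\epsilon)$.

For bounded $D$ we use a coupling, as in [13]. Take two parameters at distance $3\epsilon$, with the same seed and the same $\theta_n$. The two runs differ with probability at most $3N\epsilon$, and they must differ with probability at least $1/2$. Hence $N\ge1/(6\epsilon)$.

We conclude that $N\ge cD\ln(2D)/\epsilon$ for all $D\ge1$.

**3. The confidence term.** Let $u=\ln(1/\delta)$. By Step 2 we may assume $u\ge8$. Put $s=u/(16N)$. Since $u\le D\ln4\le N$, we have $s\le1/16$. Define
$$\chi(v)=\begin{cases}v^2/s&0\le v\le s,\\ v&s\le v\le1-s,\\1-(1-v)^2/s&1-s\le v\le1.\end{cases}$$
Run the same optimizer, but answer each request $\phi$ with a bit of mean $\chi(\phi(t))$.

The divergence of a modified answer from a true one is at most $-\ln(1-s)\le2s$. For every $t$, the divergence of the modified run from the true run is therefore at most $2sN=u/8$. By data processing, the modified risk $\delta'$ satisfies $\delta'u-\ln2\le u/8$, so $\delta'\le1/4$. Thus (9) holds in the modified experiment, for some fixed seed.

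In this experiment we bound mutual information by Fisher information through (F4), as in [1]. Let $\rho_y(\xi)=\sqrt{P(Y^N=y\mid\xi)}$. The functions $\sqrt\chi$ and $\sqrt{1-\chi}$ are $s^{-1/2}$-Lipschitz, and their squares sum to 1. When one answer is appended, the cross terms in the product rule therefore cancel, and $\sum_y|\nabla\rho_y|^2$ increases by at most $2\sigma^2/s$ almost everywhere. Hence
$$D\le I(\xi;Y^N)=\sum_y\mathrm{Ent}\big(\rho_y(\xi)^2\big)\le\frac{4\sigma^2N}s=\frac{64\sigma^2N^2}u.$$
This gives $N\ge D\sqrt u/(800\epsilon)$. Together with Step 2, it proves (1). □

## 3 Tightness: an algorithm and a family that attain the bound

A metric space has *doubling dimension at most $h$* if every closed ball can be covered by at most $2^h$ closed balls of half its radius. Let $(X_1,d_1),\dots,(X_j,d_j)$ be compact spaces of doubling dimension at most $h$, where $h\ge1$. We work on a domain
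$$X\subseteq X_1\times\dots\times X_j,\qquad d=\Big(\sum_bd_b^2\Big)^{1/2},\qquad\mathrm{diam}\,X\le1.\tag{10}$$
The case $j=1$ is a general doubling space. Larger $j$ will give the right dependence on $\delta$ for the ball.

**Sketch of Algorithm 2.** If the request is the distance to a set, the answer 1 proves that $t$ is outside that set. The algorithm cuts the domain into small cells and discards random halves of them in this way. This would be slow if $t$ were almost on the boundary of its cell. A first phase therefore redraws the cells until an answer certifies a margin around $t$.

**Related works.** Avoiding ties before starting a race is the principle of [13]. Our cells are a Gumbel variant of the random shifts of [12]; padded random partitions of doubling spaces appear in [8]. For private selection, [15] halves a candidate set with Lipschitz queries, and [11] speeds this up by using random subsampling to create gaps.

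For $0<\epsilon<1$, put
$$r=\frac\epsilon{6\sqrt j},\qquad\beta=\frac r{4h}.$$
In a factor $X_b$, fix a maximal set of centres $c_i$ with pairwise distances greater than $r$. A *draw* consists of independent variables $\Gamma_i$ with distribution function $\exp(-e^{-x})$. For $z\in X_b$, it defines
$$a_i(z)=\beta\Gamma_i-d_b(z,c_i),\qquad v_i(z)=\tfrac12\Big(a_i(z)-\max_{k\ne i}a_k(z)\Big),$$
$$g_i(z)=\min\{v_i(z),\,3r-d_b(z,c_i)\},\qquad g=\max_ig_i.$$
If there is only one centre, we set $v_i=+\infty$. The *cells* are the sets $V_i=\{g_i\ge0\}$. The functions $g_i$ and $g$ are 1-Lipschitz, and so is $v_i$ when it is finite.

> **Algorithm 2. Certified cells and random halving.**
>
> *Phase 1.* For each $b=1,\dots,j$, repeat the following until the answer is 1, and keep the last draw:
> - make a fresh draw on $X_b$;
> - request $t\mapsto\min\{\beta,(g(t_b)-\beta)_+\}$.
>
> *Phase 2.* The *candidates* are the nonempty sets $X\cap(V_{i_1}\times\dots\times V_{i_j})$, with one cell from each factor. While at least two candidates survive:
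> - select each survivor independently with probability $1/2$;
> - request the distance to the union of the selected candidates, or the constant 0 if none is selected;
> - if the answer is 1, delete the selected candidates.
>
> Output a point of the last candidate.

**Theorem 2.** *Let $X$ be as in (10), let $0<\epsilon<1$, and allow all 1-Lipschitz requests. For every $t\in X$, Algorithm 2 has the following properties.*

- ***Soundness:*** *every candidate has diameter at most $\epsilon$.*
- ***Consistency:*** *almost surely, the algorithm halts and the last candidate contains $t$.*
- ***Rate:*** *for every $\delta\in(0,1)$, with probability at least $1-\delta$, the number of requests is at most*
$$\frac C\epsilon\Big(jh\ln(2jh)+h\sqrt j\,\big(j+\ln(1/\delta)\big)\Big).\tag{11}$$

**Proof sketch.** Once all wrong candidates within distance $s$ of $t$ are gone, a halving takes about $1/s$ requests. About $jhs/\epsilon$ halvings then clear the distance $2s$. Each doubling of $s$ thus costs about $jh/\epsilon$, and there are $O(\ln(2jh))$ doublings between $\beta$ and $\epsilon$.

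**Proof of Theorem 2.** A cell has diameter at most $6r$, which gives soundness. For the other two properties we need a packing bound. By the doubling property, for $w\ge1$,
$$\text{a ball of radius }wr\text{ in }X_b\text{ contains at most }(4w)^h\text{ centres.}\tag{12}$$

**Lemma 2 (The first phase).** *Fix $b$ and write $z=t_b$.*

1. *Each trial succeeds with probability at least $e^{-5}\beta$.*
2. *In the retained draw, $z$ belongs to one cell, and every other cell is at distance greater than $\beta$ from $z$.*
3. *In the retained draw, $\mathbb E\sum_ie^{-4d_b(z,V_i)/\beta}\le e^6$, where empty cells contribute 0.*

**Proof of Lemma 2.** Let $(p_i)$ be the probability vector proportional to $e^{-d_b(z,c_i)/\beta}$. For a fresh draw and any real $y$, the Gumbel-max identity gives
$$P\big(2v_i(z)\ge\beta y\big)=\frac{p_ie^{-y}}{p_ie^{-y}+1-p_i}.\tag{13}$$
Some centre is within distance $r$ of $z$. So (12) gives
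$$\sum_{i:\,d_b(z,c_i)>2r}p_i\le\sum_{m\ge2}\big(4(m+1)e^{-4(m-1)}\big)^h<\tfrac14.$$
For the other centres, the events $v_i(z)\ge2\beta$ are disjoint, and each implies $g(z)\ge2\beta$. By (13), $P(g(z)\ge2\beta)\ge\frac34e^{-4}\ge e^{-5}$. This proves the first claim.

The answer 1 implies that $g_i(z)>\beta$ for some $i$. For $k\ne i$ we then have $d_b(z,V_k)\ge-v_k(z)\ge v_i(z)>\beta$. This proves the second claim.

For a fresh draw and $s\ge0$, (13) gives
$$P\big(d_b(z,V_i)\le s\big)\le P\big(v_i(z)\ge-s\big)\le p_ie^{2s/\beta}.$$
Consequently
$$\mathbb E\sum_ie^{-4d_b(z,V_i)/\beta}\le\int_0^\infty\frac4\beta e^{-4s/\beta}e^{2s/\beta}\,\mathrm ds=2.$$
Any given draw is accepted with probability at most $\beta$. By the first claim, the retained draw has density at most $e^5$ with respect to a fresh one. The third claim follows. □

**Lemma 3 (Few candidates are near $t$).** *Let $\kappa(s)$ be the number of initial candidates within distance $s$ of $t$. With $y=s/\epsilon$,*
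$$\ln\mathbb E\kappa(s)\le6j+96jh\min(y,\sqrt y).\tag{14}$$

**Proof of Lemma 3.** By Cauchy–Schwarz, such a candidate satisfies $\sum_bd_b(t_b,V_{i_b})\le s\sqrt j$. The retained draws are independent, so Lemma 2 gives
$$\mathbb E\kappa(s)\le e^{6j+4s\sqrt j/\beta}=e^{6j+96jhy}.$$
This settles the case $y\le1$.

Let $y>1$ and $w=9y$. The centres of such a candidate satisfy
$$\sum_bd_b(t_b,c_{i_b})\le s\sqrt j+3rj\le jwr.$$
The integers $k_b=\lfloor d_b(t_b,c_{i_b})/(wr)\rfloor$ therefore sum to at most $j$, which leaves at most $\binom{2j}j\le4^j$ vectors $(k_b)$. By (12) and the inequality of arithmetic and geometric means, each vector corresponds to at most $\prod_b(4(k_b+1)w)^h\le(8w)^{jh}$ candidates. Hence $\kappa(s)\le(288y)^{jh}$. Finally, $\ln(288y)\le96\sqrt y$. □

We now count the requests. By Lemma 2 and a Chernoff bound, Phase 1 uses $O((j+\ln(1/\delta))/\beta)$ requests with probability at least $1-\delta/2$. After it, exactly one candidate contains $t$, and all the others are farther than $\beta$ from $t$. The right candidate is never deleted, because the request vanishes at $t$ whenever it is selected.

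Let $s_m=2^m\beta$, for the integers $m\ge0$ such that $s_m<1$. Let $T_m$ be the number of requests made while the nearest wrong survivor is at a distance in $(s_m,2s_m]$ from $t$. These periods are consecutive and cover Phase 2.

During period $m$, each request deletes a given wrong survivor with conditional probability at least $s_m/4$. Indeed, with probability $1/4$ it is selected and the right candidate is not, and the request then has value at least $s_m$ at $t$. A union bound gives, for every integer $n\ge0$,
$$P(T_m>n)\le\mathbb E\kappa(2s_m)\,e^{-ns_m/4}.$$
So, with probability at least $1-\delta/2$, for all $m$,
$$T_m\le1+\frac4{s_m}\Big(\ln\mathbb E\kappa(2s_m)+\ln\frac{2^{m+2}}\delta\Big).$$
Insert (14), with $y_m=2s_m/\epsilon=2^m/(12h\sqrt j)$, and use $1\le1/s_m$. This gives
$$\sum_mT_m\le C\,\frac{j+\ln(1/\delta)}\beta+C\,\frac{jh}\epsilon\sum_{m\ge0}\min\big(1,y_m^{-1/2}\big).$$
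The last sum is $O(\ln(2jh))$, and $1/\beta=24h\sqrt j/\epsilon$. This proves (11). Letting $\delta\to0$ shows that the algorithm halts almost surely, which completes the proof of consistency. □

It remains to obtain these requests from a single fitness family, in the setting of [13].

**Corollary 1 (An extremal family).** *For every $D\ge1$ there is a family $f:B_D\times B_D\to[0,1]$ with the following properties.*

- *$f(x,t)=0$ if and only if $x=t$, and $d_f(t,t')=|t-t'|$.*
- *For all $0<\epsilon<1$ and $4^{-D}\le\delta\le1/4$, a randomized optimizer reaches precision $\epsilon$ with risk at most $\delta$, for every $t$, within a budget of*
$$C\,\frac D\epsilon\Big(\ln D+\sqrt{\ln(1/\delta)}\Big).$$

*If the search space is $\mathbb R^D$, one can take $f(x,t)=F(x-t)$, where $F$ is 1-Lipschitz and $F(y)=|y|$ for $|y|\le1$.*

**Proof of Corollary 1.** Let $j=\lceil\log_4(1/\delta)\rceil$, so that $1\le j\le D$. Split the coordinates into $j$ nonempty groups of size at most $2D/j$, and let the $X_b$ be the corresponding projections of $B_D$. By a volume argument, a subset of $\mathbb R^k$ has doubling dimension at most $k\log_25$. We may therefore take $h=6D/j$. With risk $\delta/2$, (11) gives a budget $N$ of the announced order, at which we stop the algorithm.

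Let $\mathcal L$ be the set of 1-Lipschitz functions $B_D\to[0,1]$ that have a zero. All requests of Algorithm 2 belong to $\mathcal L$. This is clear in Phase 2. In Phase 1, the sets $\{g_i>\beta\}$ are disjoint, relatively open and of diameter less than 1, so they cannot cover the connected set $X_b$.

Choose a sequence $(\varphi_k)_{k\ge1}$ in $\mathcal L$, every tail of which is dense for the sup norm. Choose distinct points $x_k\in B_D$ with $\varphi_k(x_k)\le1/k$. Define
$$f(x_k,t)=\min\{|x_k-t|,\ \varphi_k(t)+1/k\},\qquad f(x,t)=|x-t|\ \text{ for all other }x.$$
The zeros of $f$ are as claimed, and each $f(x,\cdot)$ is 1-Lipschitz. The points other than the $x_k$ are dense, so $d_f$ is the Euclidean distance.

Since $\varphi_k(t)\le|x_k-t|+1/k$, we have $|f(x_k,\cdot)-\varphi_k|\le1/k$. Every request can thus be replaced by an evaluation of $f$ that is uniformly within $\delta/(2N)$ of it. By coupling, this adds at most $\delta/2$ to the risk.

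For the last statement, let $e_1$ be a unit vector and set
$$F(y)=\min\Big\{1,\ |y|,\ \inf_{k\ge1,\,z\in B_D}\big(\varphi_k(z)+1/k+|y-3ke_1+z|\big)\Big\}.$$
This function is 1-Lipschitz, equals $|y|$ for $|y|\le1$, and vanishes only at 0. For $t\in B_D$ we have $F(3ke_1-t)=\min\{1,\varphi_k(t)+1/k\}$, so the same replacement works. □

**Further remarks.**

- With $j=1$, Theorem 2 gives $O(h\ln(2h/\delta)/\epsilon)$ Lipschitz requests on every compact space of diameter at most 1 and doubling dimension at most $h$. The family of all these requests has $d_f=d$. At fixed risk, the Euclidean ball therefore has a metric lower bound of the largest order that its doubling dimension permits.
- On $[0,1]^D$ with the sup norm, run Algorithm 2 on each coordinate separately. By (11), a coordinate takes $O(1/\epsilon)$ requests in expectation, so $O(D/\epsilon)$ Lipschitz requests suffice at risk $1/4$. Yet the cube contains $2^D$ equidistant points, while the ball contains at most $D+1$. The number of equidistant points thus ranks these two spaces in the wrong order.
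- The extremal families are built for the purpose and are known to the optimizer. They give information at long distance, which [4] excludes. Only requests are counted, and we do not claim that the computation is efficient.

## 4 Conclusion

For $\epsilon\le1/400$ and $4^{-D}\le\delta\le1/4$, the best lower bound valid for all Bernoulli families whose sup-distance is the Euclidean distance on $B_D$ has order
$$\frac D\epsilon\Big(\ln D+\sqrt{\ln(1/\delta)}\Big).$$
A larger bound for a given family must use some property other than this distance. The logarithm appears because information has to be gathered at about $\ln D$ resolutions, and one request cannot serve them all at full rate.

**Further work.** For $\delta<4^{-D}$, Theorem 2 with $j=D$ gives $O(\sqrt D\ln(1/\delta)/\epsilon)$ requests, and we have not determined the optimal order. At fixed risk, it would be interesting to know which norms force the factor $\ln D$, starting with $\ell_p$ for $2<p<\infty$. One can also ask how much (1) increases when the fitness is required to be convex in $x$.

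## A. Proof of Lemma 1

We use three properties of $\mathrm{Ent}$ on bounded nonnegative variables. Write $m=\mathbb EV$; the case $m=0$ is trivial.

- $\mathrm{Ent}$ is subadditive, since $\mathrm{Ent}(V)=\sup\{\mathbb E[VT]:\mathbb Ee^T\le1\}$.
- $\mathrm{Ent}(V)\le m\ln(1+\mathrm{Var}(V)/m^2)\le\sqrt{\mathrm{Var}(V)}$, by Jensen's inequality and $\ln(1+x^2)\le x$ for $x\ge0$.
- $\mathrm{Ent}(V)\le\mathbb E[V\ln(V/b)-V+b]\le\mathbb E(V-b)^2/b$ for every $b>0$.

Let $b=(z-S)_+$, and write $U=V_1+V_2+V_3$ with
$$V_1=\min(U,b),\qquad V_2=\min\{(U-b)_+,2S\},\qquad V_3=(U-b-2S)_+.$$
We have $0\le b-V_1\le\min(b,R)$ and $V_3\le R$. So $\mathrm{Ent}(V_1)$ and $\mathrm{Ent}(V_3)$ are each at most $\sqrt{\mathbb ER^2}$. There are three cases.

*Case $b\ge\tau$.* The variables $V_2$ and $b-V_1$ are never both positive. Hence
$$\mathrm{Ent}(V_1+V_2)\le\frac{\mathbb EV_2^2+\mathbb E(b-V_1)^2}b\le\frac{4S^2}\tau+\mathbb ER.$$

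*Case $b<\tau\le S$.* Since $V_2\in[0,2S]$, we have $\mathrm{Ent}(V_2)\le S\le S^2/\tau$.

*Case $b<\tau$ and $S<\tau$.* Let $m=\mathbb EV_2$, so that $m\le\sqrt{2S}\,\mathbb E\sqrt{V_2}$. Using $\ln x\le\frac3ex^{1/3}$ and the weighted inequality of arithmetic and geometric means,
$$\mathrm{Ent}(V_2)\le m\ln\frac{2S}m\le\frac3e\Big(\frac{4S^2}\tau\Big)^{1/3}\big(\mathbb E\sqrt{\tau V_2}\big)^{2/3}\le\frac{4S^2}\tau+\mathbb E\sqrt{\tau V_2}.$$
If $U\le5\tau$, then $\sqrt{\tau V_2}\le\tau\psi(U/\tau)$. If $U>5\tau$, then $\sqrt{\tau V_2}\le2\tau\le V_3\le R$. So the last expectation is at most $\tau\,\mathbb E\psi(U/\tau)+\mathbb ER$.

In each case, subadditivity and $\mathbb ER\le\sqrt{\mathbb ER^2}$ give the lemma. □
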